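# The Limits of Scaling up Variational Inference: Optimal Wall-Clock Time on Any Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference is scaled up by subsampling, variance reduction, parallel threads, asynchronous workers and local updates. We determine how much these devices can achieve together. We consider conditionally conjugate models with Dirichlet global variables, $n$ data points and $D$ global parameters, and all randomised algorithms that access the data through local E-steps. On any cluster, with arbitrary core speeds and latencies, the minimax time to reach an $\varepsilon$-stationary point of the evidence lower bound is, up to logarithmic factors, $1/\varepsilon$ times the time needed to gather $\min\{n,D/\varepsilon\}$ E-steps at one core.

The main contribution is the lower bound. On one core it gives $\tilde\Omega(\min\{n/\varepsilon,D/\varepsilon^2\})$ E-steps. The better of batch and stochastic variational inference is therefore optimal, and the $\sqrt n$ gain that variance reduction brings to smooth finite sums is impossible here. On multi-core nodes, any method that substantially outruns a single node must spend $\tilde\Omega(1/\varepsilon)$ network latencies, however many local updates it makes. We also prove that, for large $n$, a variant of the asynchronous algorithm DPSVI keeps the optimal number of E-steps under data-dependent delays, which for Latent Dirichlet Allocation may be as long as the vocabulary size.

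## 1 Introduction

Variational inference (VI) replaces a Bayesian posterior by the solution of a non-convex problem,

$$\max_{\lambda,\phi}\ \mathcal L(\lambda,\phi). \tag{1}$$

Here $\mathcal L$ is the evidence lower bound (ELBO), $\lambda$ describes the global variables, and $\phi=(\phi_1,\dots,\phi_n)$ describes the hidden variables of the $n$ data points. The expensive operation is the *E-step*, which optimises one $\phi_i$ for a given $\lambda$. Batch VI makes $n$ E-steps for each update of $\lambda$. Stochastic variational inference (SVI) uses a random subset instead (Hoffman et al., 2013).

Many further accelerations have been proposed. Mohamad, Alamri and Bouchachia (2022) combine asynchronous workers, lock-free threads and several local updates per exchange. They analyse this scheme for gradients of a smooth function, and obtain an inference algorithm, DPSVI, by substituting natural gradients. Their theorem does not cover the substitution. Their experiments on Latent Dirichlet Allocation (LDA) show a speed-up that flattens as the cluster grows. They propose variance reduction and a better balance between computation and communication as next steps. This raises the question of what the best possible algorithm can do.

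In this paper we answer that question for models with Dirichlet global variables, a family that contains LDA, discrete mixtures and hidden Markov models. Let $t^*(m)$ be the time in which a cluster can gather $m$ E-steps at one core. We prove that the minimax time for accuracy $\varepsilon$ is

$$\tilde\Theta\Big(\frac1\varepsilon\; t^*\big(\min\{n,D/\varepsilon\}\big)\Big). \tag{2}$$

No smoothness constant, variance bound or condition number appears in (2). The lower bound covers algorithms that choose and revisit data points adaptively, store every answer and send messages of any size. Mini-batch SVI attains it. As a complement, we give a guarantee for a variant of DPSVI under arbitrary bounded delays.

Section 2 reviews earlier work. Section 3 describes the problem and the algorithms and states the results. Section 4 concludes. The proofs follow the references.

## 2 Related work

### 2.1 Theoretical aspects

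Kunstner et al. (2021) proved that batch EM reaches stationarity in KL divergence at rate $1/T$, without smoothness assumptions. The upper bound in Theorem 1 is a short extension of their argument. Mairal (2013) and Lyu (2022) analyse stochastic majorisation–minimisation, and the proof of Theorem 2 starts from their averaged surrogate. Wu and Gardner (2024) and Guilmeau et al. (2026) give rates for stochastic natural-gradient VI under convexity properties.

Variance-reduced EM (Chen et al., 2018) needs $O(n+n^{2/3}/\varepsilon)$ E-steps (Karimi et al., 2019), and SPIDER-EM needs $O(n+\sqrt n/\varepsilon)$ (Fort et al., 2020). These bounds use a Euclidean criterion and treat Lipschitz constants and eigenvalue bounds as fixed. For smooth finite sums, the order $\sqrt n/\varepsilon$ is optimal (Fang et al., 2018; Peng et al., 2026). Our lower bound is larger by a factor of up to $\sqrt n$, so it does not follow from those results. Other lower bounds concern convex problems with relative smoothness (Dragomir et al., 2022) and Gaussian VI with queries to a potential (Park et al., 2026). We know of no earlier lower bound on the E-step complexity of conditionally conjugate VI.

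We borrow the principle of a chain whose links must be discovered in order from Carmon et al. (2020) and Arjevani et al. (2023). Wall-clock complexities built from the time to collect a batch are due to Tyurin and Richtárik (2023, 2024), for stochastic gradients of bounded variance. Woodworth et al. (2021) found the alternative between mini-batching and a single machine in the convex case. The new difficulty is to build the chain from a probabilistic model on a fixed, reusable dataset, with possibly far fewer parameters than links, and without creating spurious stationary points. To reuse parameters we follow the classical pebbling of a binary tree (Paterson and Hewitt, 1970).

### 2.2 Implementation aspects

Distributed and asynchronous forms of VI and EM were developed by Broderick et al. (2013), Mohamad et al. (2018), Srivastava et al. (2018) and Dieuleveut et al. (2021). DPSVI adds a level of shared-memory parallelism. We analyse its reads through a synthetic serial sequence, as do Zhao and Li (2016), Mania et al. (2017) and Mohamad et al. (2022).

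## 3 Variational inference on a cluster and its complexity

Table 1 collects the main symbols.

**Table 1: List of symbols.**

| Symbol | Description |
|---|---|
| $n,\ \ell$ | Number of data points; bound on the draws (words) per data point |
| $D,\ K$ | Number of global coordinates; number of Dirichlet blocks |
| $\zeta$ | Parameter of the Dirichlet prior |
| $\Lambda$ | $1+1/\zeta+\log(2n\ell+D)$ |
| $\delta$ | Tolerance of an E-step |
| $W,\ p,\ B$ | Nodes; cores per node; local updates per thread |
| $T_u,\ T_c$ | Time of one E-step; latency between nodes |
| $\rho,\ \tau$ | Step size; bound on the delay |

### 3.1 Overview of the problem and the algorithms

The global variable $\beta$ consists of $K$ probability vectors, on blocks $J_1,\dots,J_K$ with at most $D$ coordinates in total. Their priors are independent Dirichlet laws with all parameters equal to $\zeta$. Given $\beta$, the data points are independent. The joint density of a data point and its hidden variables is a monomial in $\beta$, times a factor that does not involve $\beta$.

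The variational law of $\beta$ is a product of Dirichlet laws with parameter $\lambda$. We write $\mathrm{KL}(\lambda\|\mu)$ for the divergence between two such laws, and $x(\lambda)=\mathbb E_\lambda\log\beta$. The hidden variables of data point $i$ have a law $\phi_i$ in a *local family* $\Phi_i$, which may be mean-field, unrestricted or anything else. Then

$$\mathcal L(\lambda,\phi)=\sum_{i=1}^n\big[\sigma_i(\phi_i)+\langle S_i(\phi_i),x(\lambda)\rangle\big]-\mathrm{KL}(\lambda\|\zeta). \tag{3}$$

The vector $S_i\ge0$ holds the expected counts. The score $\sigma_i$ holds the entropy and the terms free of $\beta$.

Let $F(\lambda)=\max_\phi\mathcal L(\lambda,\phi)$. For fixed $\phi$, the best global parameter is $\hat\lambda(\phi)=\zeta+\sum_iS_i(\phi_i)$, and moving to it gains exactly $\mathrm{KL}(\lambda\|\hat\lambda(\phi))$. We measure stationarity by

$$\mathrm{Gap}(\lambda)=\frac1{n\ell}\inf_\phi\Big\{F(\lambda)-\mathcal L(\lambda,\phi)+\mathrm{KL}\big(\lambda\|\hat\lambda(\phi)\big)\Big\}. \tag{4}$$

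Thus $\mathrm{Gap}(\lambda)<\varepsilon$ implies that, for some $\phi$, re-optimising either argument of (1) gains less than $\varepsilon$ nats per word. Choosing the optimal $\phi$ in (4) gives the VI form of the criterion of Kunstner et al. (2021). A lower bound for Gap is therefore also a lower bound for that criterion. Outputs must lie in

$$\Omega=\{\lambda:\ \lambda\ge\zeta,\ \|\lambda-\zeta\|_1\le2n\ell\},$$

which contains every $\hat\lambda(\phi)$.

Let $\phi_i(\lambda)$ denote the result of an E-step. Both algorithms below start from any $\lambda_0\ge\zeta$ with $\|\lambda_0-\zeta\|_1\le n\ell$.

**Algorithm 1 (mini-batch SVI with unit step).** For $t=0,\dots,T-1$, draw $i_1,\dots,i_G$ independently and uniformly, and set
$$\lambda_{t+1}=\zeta+\frac nG\sum_{g=1}^G S_{i_g}(\phi_{i_g}(\lambda_t)).$$
If $G\ge n$, make a batch VI step instead. Return $\lambda_t$ for a uniformly random $t<T$.

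**Algorithm 2 (DPSVI with convex merges).** Put $\gamma=1-\rho$. Each worker repeats the following.

1. Pull the master's vector $\mathbf v$ and copy it into the shared vector $\mathbf u$.
2. Run $p$ threads for $B$ updates each. In an update, the thread reads $\mathbf u$ into $r$ without locks, draws $i$ uniformly and computes $y=\zeta+nS_i(\phi_i(r))$. It then sets $\mathbf u_j\leftarrow\gamma\mathbf u_j+\rho y_j$ for each $j$.
3. Push $\mathbf w=\mathbf u-\gamma^{pB}\mathbf v$, where $\mathbf v$ is the pulled vector.

On receiving $\mathbf w$, the master sets $\mathbf v\leftarrow\gamma^{pB}\mathbf v+\mathbf w$.

Algorithm 2 is DPSVI with master batch size one and master step one, with two changes. The master discounts its current vector rather than the stale one, which keeps the parameters positive. Also, the update of a single coordinate is atomic, so no write is lost.

### 3.2 Synthetic process

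Number the updates of Algorithm 2 by $t=0,1,\dots$, in the order in which their data points are drawn. Let $r_t$, $i_t$ and $y_t$ belong to update $t$. The synthetic sequence is

$$\lambda_{t+1}=\gamma\lambda_t+\rho y_t,\qquad \lambda_t=\lambda_0\ \text{ for }t\le0. \tag{5}$$

It need not occur in any memory. The proof shows that (5) is serial SVI with E-steps that are slightly inexact on average. This does not require $\phi_i(\lambda)$ to be continuous, which matters because the mean-field local problem of LDA is non-convex.

### 3.3 Convergence analysis

**Assumption 1 (model).** We have $0<\zeta\le1$, $\ell\ge1$ and $\|S_i(\phi_i)\|_1\le\ell$ for all $i$ and $\phi_i$. The maximum defining $F$ is attained.

**Assumption 2 (access).** An E-step takes an index $i$ and any $\lambda>0$. It returns $S_i$ and $\sigma_i$ at a point $\phi_i(\lambda)$ that maximises the $i$th bracket of (3) to within $\delta\ge0$. An algorithm knows $n,\ell,\zeta$ and the blocks. It learns everything else through E-steps.

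**Assumption 3 (cluster).** There is a finite set $\mathcal C$ of cores. An E-step occupies core $\mathsf c$ for time $T(\mathsf c)>0$. Information travels from $\mathsf c$ to $\mathsf c'$ in time $\mathrm{dist}(\mathsf c,\mathsf c')$, a pseudometric. Every core can access every data point. Other computation, storage and bandwidth are free.

An *instance* consists of a model, its data, its local families and its E-step map. Let $\mathrm{Time}(\varepsilon)$ be the infimum of the times by which some randomised algorithm outputs $\lambda\in\Omega$ with $\mathbb E\,\mathrm{Gap}(\lambda)\le\varepsilon$ on every instance. Define

$$t^*(m)=\min\Big\{t:\ \max_{\mathsf c}\sum_{\mathsf c':\,\mathrm{dist}(\mathsf c,\mathsf c')\le t}\big\lfloor t/T(\mathsf c')\big\rfloor\ge m\Big\}.$$

Put $\mathsf L=\Lambda+\log|\mathcal C|+\log(1/\delta)$, omitting the last term if $\delta=0$. A tilde hides powers of $\mathsf L$, so $\zeta$ is treated as fixed. The letter $C$ denotes a sufficiently large universal constant.

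**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that*
$$D,\ell\ge C\mathsf L^{10},\qquad \frac1{n\ell}\le\varepsilon\le\frac1{C\mathsf L^{10}},\qquad \delta\le\frac\varepsilon4,$$
*and put $m=\min\{n,\lceil D/\varepsilon\rceil\}$. Then*

$$\frac{t^*(m)}{C\,\mathsf L^{21}\,\varepsilon}\ \le\ \mathrm{Time}(\varepsilon)\ \le\ \frac{C\Lambda^2\,t^*(m)}{\varepsilon}. \tag{6}$$

*Algorithm 1 attains the upper bound. If $\delta>0$, the lower bound holds on instances with unrestricted local families. If $\delta=0$, it holds on instances with $K=O(\log(1/\varepsilon))$ blocks.*

The condition $\varepsilon\ge1/(n\ell)$ says that the tolerance for the whole dataset is at least one nat. With unrestricted local families, the optimal $\phi_i$ is analytic in $\lambda$. So the lower bound holds for smooth models whose E-steps are solved to any inverse-polynomial precision. The powers of $\mathsf L$ have not been optimised.

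**Corollary 1.** *Under the conditions of Theorem 1, the minimax number of E-steps is*
$$\tilde\Theta\big(\min\{n/\varepsilon,\ D/\varepsilon^2\}\big).$$
*On $W$ nodes with $p$ cores each, with E-step time $T_u$, latency $T_c$ between nodes and no latency within a node,*

$$\mathrm{Time}(\varepsilon)=\tilde\Theta\Big(\frac1\varepsilon\min\Big\{T_u\Big\lceil\frac mp\Big\rceil,\ \ T_c+T_u\Big\lceil\frac m{pW}\Big\rceil\Big\}\Big). \tag{7}$$

Algorithm 1 synchronises at every step. For Algorithm 2 we need only the following.

**Assumption 4 (delays).** Each $i_t$ is uniform and independent of $r_0,\dots,r_t$ and $i_0,\dots,i_{t-1}$. Every coordinate of $r_t$ includes all updates $s<t-\tau$. The schedule is otherwise arbitrary and may depend on the data drawn.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, with $\rho\le1/2$, $\rho\tau\le1/8$ and $\rho T\ge\Lambda$. Then Algorithm 2 satisfies*

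$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{Gap}(r_t)\le C\Lambda\log^3(TD)\,\mathcal E,\qquad \mathcal E=\frac1{\rho T}+\rho(D+\tau K)+\frac Dn+\frac\delta\ell. \tag{8}$$

### 3.4 Discussion

*Variance reduction.* If $n\le D/\varepsilon$, every algorithm needs $\tilde\Omega(1/\varepsilon)$ passes over the data in the worst case. For larger $n$, SVI is optimal. For instance, with $n=1/\varepsilon$ and polylogarithmic $D$ and $\ell$, the complexity is $\tilde\Theta(n^2)$, whereas $\sqrt n/\varepsilon=n^{3/2}$. This does not contradict Fort et al. (2020). It shows that any translation of their bound to (4) must lose polynomial factors.

*Computation and communication.* By (7), using several nodes pays only when $T_c$ is below about $T_um/p$. The speed-up is then linear until
$$W\approx \frac{mT_u}{p\max\{T_c,T_u\}},$$
and there it stops. No number of local updates, and no adaptive rule for choosing it, moves this threshold by more than logarithmic factors. Even with free communication, $\tilde\Omega(1/\varepsilon)$ successive rounds of E-steps are necessary.

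*Asynchrony.* Suppose $\varepsilon$ exceeds $D/n+\delta/\ell$ by a large enough polylogarithmic factor. Taking $\rho=\tilde\Theta(\varepsilon/(D+\tau K))$ in (8) gives $T=\tilde O((D+\tau K)/\varepsilon^2)$. This is the optimal serial count whenever $\tau\le D/K$. For workers of similar speed, $\tau$ is of order $WpB$. For LDA, $D/K$ is the vocabulary size.

*Why the lower bound holds.* A parameter that few data points use can be moved far by those few. The hard instance has about $1/\varepsilon$ stages. In each stage, a small hidden group of data points writes a random key into otherwise unused parameters. The group looks inert until the previous key is in place, so earlier E-steps do not help to find it. Each stage therefore costs a fresh search of the data.

*Scope.* The lower bound is a black-box, worst-case statement about the model family. It does not say that LDA itself is this hard, and it does not restrict algorithms that exploit an explicit description of the data. Both upper bounds apply to LDA, provided its local problems are solved to tolerance $\delta$.

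## 4 Conclusion

We have determined, up to logarithmic factors, the time that any cluster needs for variational inference in Dirichlet-conjugate models. In the worst case, variance reduction, acceleration and local updates cannot improve on mini-batch SVI. Asynchrony costs only logarithmic factors for delays up to $D/K$.

Three questions remain: (1) whether the special structure of LDA permits a faster method; (2) what the complexity is for other conjugate families, such as Gaussian mixtures; and (3) how limited bandwidth changes (7).

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Broderick, Boyd, Wibisono, Wilson, Jordan (2013). Streaming variational Bayes. *NeurIPS*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chen, Zhu, Teh, Zhang (2018). Stochastic expectation maximization with variance reduction. *NeurIPS*.
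- Dieuleveut, Fort, Moulines, Robin (2021). Federated expectation maximization with heterogeneity mitigation and variance reduction. arXiv:2111.02083.
- Dragomir, Taylor, d'Aspremont, Bolte (2022). Optimal complexity and certification of Bregman first-order methods. *Math. Program.*
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Fort, Moulines, Wai (2020). A stochastic path-integrated differential estimator expectation maximization algorithm. *NeurIPS*.
- Guilmeau, Hendrikx, Forbes (2026). Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683.
- Hoffman, Blei, Wang, Paisley (2013). Stochastic variational inference. *JMLR*.
- Karimi, Wai, Moulines, Lavielle (2019). On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*.
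- Kunstner, Kumar, Schmidt (2021). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*.
- Lyu (2022). Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652.
- Mairal (2013). Stochastic majorization-minimization algorithms for large-scale optimization. *NeurIPS*.
- Mania, Pan, Papailiopoulos, Recht, Ramchandran, Jordan (2017). Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*
- Mohamad, Alamri, Bouchachia (2022). Scaling up stochastic gradient descent for non-convex optimisation. arXiv:2210.02882.
- Mohamad, Bouchachia, Sayed-Mouchaweh (2018). Asynchronous stochastic variational inference. arXiv:1801.04289.
- Park, Jang, Chen (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
- Paterson, Hewitt (1970). Comparative schematology. *Project MAC Conference on Concurrent Systems and Parallel Computation*.
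- Peng, Tang, Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Srivastava, DePalma, Liu (2018). An asynchronous distributed expectation maximization algorithm for massive data: The DEM algorithm. arXiv:1806.07533.
- Tyurin, Richtárik (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*.
- Tyurin, Richtárik (2024). On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*.
- Woodworth, Bullins, Shamir, Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.
- Wu, Gardner (2024). Understanding stochastic natural gradient variational inference. *ICML*.
- Zhao, Li (2016). Fast asynchronous parallel stochastic gradient descent: A lock-free approach with convergence guarantee. *AAAI*.

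## 5 Proofs

The sign $\lesssim$ hides a universal constant, and inequalities between vectors are coordinatewise. Auxiliary letters are local to each subsection.

### 5.1 Estimates for Dirichlet laws

Write $|\lambda|_k=\sum_{j\in J_k}\lambda_j$ and $A(\lambda)=\sum_j\log\Gamma(\lambda_j)-\sum_k\log\Gamma(|\lambda|_k)$. Then $x=\nabla A$, so $x_j(\lambda)=\psi(\lambda_j)-\psi(|\lambda|_k)$ for $j\in J_k$, where $\psi$ is the digamma function. Moreover,
$$\mathrm{KL}(\lambda\|\mu)=A(\mu)-A(\lambda)-\langle\mu-\lambda,x(\lambda)\rangle.$$
We use the standard bounds $\log y-1/y\le\psi(y)\le\log y$ and $1/y\le\psi'(y)\le1/y+1/y^2$.

Let $\mathrm{Hel}(\lambda,\mu)=\sum_j(\sqrt{\lambda_j}-\sqrt{\mu_j})^2$. This is at most $\|\lambda-\mu\|_1$, and at most $\sum_j(\lambda_j-\mu_j)^2/\mu_j$.

**Lemma 1.** *Let $\lambda,\mu\in\Omega$ and $a,b\in[\zeta,2n\ell+D]$.*

*(a) $|\log(a/b)|\le\Lambda$ and $|\psi(a)-\psi(b)|\le\Lambda\min\{1,|\log(a/b)|\}$. In particular, $-\Lambda\le x(\lambda)\le0$.*

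*(b) $\frac1{8\Lambda}\sum_j\mu_j\big(x_j(\lambda)-x_j(\mu)\big)^2\le\mathrm{KL}(\lambda\|\mu)\le8\Lambda\,\mathrm{Hel}(\lambda,\mu)$.*

*(c) Block $k$ contributes between $0$ and $2|J_k|\Lambda$ to $\mathrm{KL}(\lambda\|\zeta)$.*

*(d) $|F(\lambda)-F(\mu)|\le3n\ell\Lambda$ and $\mathrm{Gap}(\lambda)\le3\Lambda$.*

*Proof.* (a) Use $\log(1/\zeta)\le1/\zeta$, $\psi(\zeta)=\psi(1+\zeta)-1/\zeta\ge-1-1/\zeta$, and $y\psi'(y)\le\Lambda$ for $y\ge\zeta$.

(b) Adding the reverse divergence gives
$$\mathrm{KL}(\lambda\|\mu)\le\langle\lambda-\mu,x(\lambda)-x(\mu)\rangle\le\sum_j(\lambda_j-\mu_j)(\psi(\lambda_j)-\psi(\mu_j)). \tag{9}$$
For $a\ge b$ we have $\min\{1,\log(a/b)\}\le2(a-b)/a$ and $(a-b)^2/a\le4(\sqrt a-\sqrt b)^2$. With (a), this proves the upper bound.

For the lower bound, put $z=x(\lambda)-x(\mu)$ and $v_j=\mu_jz_j/(4\Lambda)$, so that $|v_j|\le\mu_j/4$. The inequality $\mathrm{KL}(\lambda\|\mu+v)\ge0$ rearranges to
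$$\mathrm{KL}(\lambda\|\mu)\ge\langle v,z\rangle-\mathrm{KL}(\mu\|\mu+v).$$
Since $\nabla^2A\preceq\mathrm{diag}(\psi')$ and $\psi'(3\mu_j/4)\le2\Lambda/\mu_j$, the last divergence is at most $\Lambda\sum_jv_j^2/\mu_j$. Substituting $v$ proves the claim.

(c) Let $g(y)=y\psi(y)-\log\Gamma(y)-y$, so that $0\le g'(y)\le1/y$. The contribution of block $k$ equals
$$\zeta\sum_{j\in J_k}\big(x_j(\zeta)-x_j(\lambda)\big)+\sum_{j\in J_k}\big(g(\lambda_j)-g(\zeta)\big)-\big(g(|\lambda|_k)-g(|J_k|\zeta)\big).$$
Each of the first two terms is at most $|J_k|\Lambda$, and the subtracted term is non-negative.

(d) By (9) and (a), $\mathrm{KL}(\lambda\|\mu)\le\Lambda\|\lambda-\mu\|_1$. Apply this to the last term of (3), and to (4) with the optimal $\phi$. The sum in (3) varies with $\lambda$ by at most $n\ell\Lambda$. ∎

### 5.2 Proof of Theorem 1: upper bound

In Algorithm 1, let $\phi^t=(\phi_i(\lambda_t))_{i\le n}$ and $\mu_t=\hat\lambda(\phi^t)$. Then
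$$F(\lambda_{t+1})\ge\mathcal L(\lambda_{t+1},\phi^t)\ge F(\lambda_t)-n\delta+\mathrm{KL}(\lambda_t\|\mu_t)-\mathrm{KL}(\lambda_{t+1}\|\mu_t).$$
Given $\lambda_t$, coordinate $j$ of $\lambda_{t+1}$ has mean $\mu_{t,j}$ and variance at most $n\ell\mu_{t,j}/G$. By Lemma 1(b), the last divergence has expectation at most $8\Lambda n\ell D/G$. For a batch step it is zero. Also, $n\ell\,\mathrm{Gap}(\lambda_t)\le n\delta+\mathrm{KL}(\lambda_t\|\mu_t)$. Summing over $t$ and using Lemma 1(d),
$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{Gap}(\lambda_t)\le\frac{3\Lambda}T+\frac{8\Lambda D}G+\frac{2\delta}\ell.$$
This is at most $\varepsilon$ for $T=\lceil12\Lambda/\varepsilon\rceil$ and $G=\lceil32\Lambda D/\varepsilon\rceil$.

A suitable core can broadcast $\lambda_t$ and gather the batch in time $3t^*(\min\{n,G\})$. The definition of $t^*$ gives
$$t^*(am')\le a\,t^*(m')\quad\text{for all positive integers }a,m'. \tag{10}$$
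Since $\min\{n,G\}\le\lceil32\Lambda\rceil m$, the upper bound in (6) follows. ∎

### 5.3 Proof of Theorem 1: lower bound

We construct a random instance in two versions: A for $\delta>0$ and B for $\delta=0$. Lemmas 2 and 3 show that every nearly stationary point encodes a certain key. Lemma 4 shows that this key takes a long time to find.

**The tree.** Number the $N=2^{H+1}-1$ vertices of a complete binary tree of height $H$ in post-order: left subtree, right subtree, root. Let $h(v)$ be the height of $v$ and $\mathrm{par}(v)$ its parent, with $\mathrm{par}(N)=\infty$. For $0\le c\le N$, put
$$P_c=\{w:\ w\le c<\mathrm{par}(w)\}.$$
Thus $P_0=\emptyset$, $c\in P_c$ for $c\ge1$, and $|P_c|\le H+1$. If $w\in P_c$, then either $c=w$ or $c$ lies in the subtree of the right sibling of $w$. Hence
$$w\in P_c\ \Longrightarrow\ h(c)\le h(w)\ \text{ and }\ P_w\subseteq P_c. \tag{11}$$

**Parameters.** Let $c_1$ be a small universal constant, and take the largest $H$ with $N\le c_1/(\mathsf L^{10}\varepsilon)$. The hypotheses give $3\le N\le n\ell$, so $H\lesssim\mathsf L$. Put
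$$Q=e^{3\mathsf L},\quad s=\lceil5(5H+8)\log Q\rceil,\quad \ell_0=(H+1)s+1,\quad \eta=\frac{\log Q}{s(H+1)},$$
$$d=\Big\lfloor\min\Big\{\frac D{4(H+1)},\ \frac{n\ell\eta}{192\,\mathsf L^2\ell_0N}\Big\}\Big\rfloor.$$
Then $\ell_0\lesssim\mathsf L^3$, $\eta\gtrsim\mathsf L^{-2}$ and $(4/5)^s\le Q^{-5H-8}$. Since $n\ell/N\ge\mathsf L^{10}/c_1$, we have $d\ge200\mathsf L$ when $c_1$ is small and $C$ is large.

**Registers and keys.** There is one *register* for each pair (height, side), where the side is left or right and the root counts as left. A register has $2d$ coordinates, indexed by $\{1,\dots,d\}\times\{0,1\}$. At most $D$ coordinates are used in all.

Each vertex $v$ has an independent uniform key $\kappa_v\in\{0,1\}^d$. Write $[v,j]$ for coordinate $(j,\kappa_v(j))$ of the register of $v$. Let $\theta=\exp x(\lambda)$ coordinatewise. By Jensen's inequality, $\theta$ sums to at most one on each block, for every $\lambda>0$.

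- In version A, a register consists of $d$ blocks of size two. A *test* of $v$ picks $j$ uniformly, draws from block $j$ of the register of $v$, and succeeds if it obtains $[v,j]$. Put $\alpha_v=\frac1d\sum_j\theta_{[v,j]}$ and $x^*=0$.
- In version B, a register is a single block. A test of $v$ draws from the register of $v$ and succeeds if it obtains $[v,j]$ for some $j$. Put $\alpha_v=d\big(\prod_j\theta_{[v,j]}\big)^{1/d}$ and $x^*=-\log d$.

In both versions, the inequality of arithmetic and geometric means gives
$$\alpha_v\le1,\qquad \sum_j\big(x^*-x_{[v,j]}(\lambda)\big)\ge-d\log\alpha_v. \tag{12}$$
Let $M_c=\prod_{w\in P_c}\alpha_w^s$.

**The model.** A data point consists of $\lfloor\ell/\ell_0\rfloor$ *sentences*, independent given $\beta$. A sentence has a uniformly chosen, observed *type*, which is either null or a pair $(v,j)$. It then picks a hidden *explanation* from the table below. Each explanation has probability equal to its coefficient divided by $(H+3)Q^{5H+6}$, and the sentence fails with the remaining probability. A null sentence has only the idle explanation.

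| Explanation for type $(v,j)$ | Index $c$ | Coefficient | Weight |
|---|---|---|---|
| idle | $0$ | $1$ | $1$ |
| write | $v-1$ | $Q^3$ | $Q^3M_{v-1}\theta_{[v,j]}$ |
| hold | $v$ | $Q^{5h(v)+6}$ | $Q^{5h(v)+6}M_v\theta_{[v,j]}$ |
| release (one for each $c$) | a proper ancestor of $v$ | $Q^{5h(c)+3}$ | $Q^{5h(c)+3}M_c$ |

An explanation of index $c$ runs $s$ tests of every $w\in P_c$. Write and hold also make an *own draw* from the block of $[v,j]$, which succeeds if it gives $[v,j]$. A sentence thus makes at most $\ell_0$ draws, and Assumption 1 holds. Apart from the type, one observes only whether everything succeeded. In our data, every sentence succeeded. The normalising constants add the same known number to every score, and we drop them.

**The data.** Put
$$u=\lceil n/(Nd)\rceil,\qquad \bar u=Ndu/n\ge1,\qquad r=\lfloor\ell/(6\mathsf L\bar u\ell_0)\rfloor.$$
Since $\bar u\le\max\{2,Nd/n\}$, the hypothesis on $\ell$ and the choice of $d$ give $r\ge1$.

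For each type $(v,j)$, form $u$ *bundles* of $r$ sentences. Place each bundle in an independent, uniformly random data point. Fill the remaining places with null sentences.

We use the Chernoff bound $\Pr(X\ge a)\le2^{-a}$, valid for binomial $X$ and $a\ge6\,\mathbb EX$. It shows that all the bundles fit, except with probability at most $n2^{-6\mathsf L}\le1/4$. Each type $(v,j)$ has $\omega=ur$ sentences, where
$$\omega\ge\frac{n\ell}{12\,\mathsf L\ell_0Nd}\ge\frac{16\Lambda}\eta. \tag{13}$$

**The E-steps.** Call an explanation of index $c$ *faint* if $\alpha_w<4/5$ for some $w\in P_c$. The faint explanations of a sentence have total weight at most $(H+2)Q^{-2}\le1/Q$.

- In version A, the local family contains all laws of the hidden variables. The optimal law makes the sentences independent and picks explanations in proportion to their weights. The E-step returns this law conditioned on no explanation being faint. As idle has weight one, the loss is at most $\ell/Q\le\delta$.
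- In version B, a member of the local family fixes one explanation for each sentence and makes the outcomes $j$ of its tests independent and uniform. The local objective of a sentence is then the logarithm of the weight. The E-step picks a heaviest explanation, breaking ties in a fixed order. It is exact and never picks a faint explanation.

Call an explanation *negligible* if the same sentence has another explanation that is at least $Q$ times heavier.

**Lemma 2.** *Let $\lambda\in\Omega$ and $\alpha_N<4/5$. Then there is a vertex $v$ with $\alpha_v<e^{-\eta}$ such that:*

*(a) for each type $(v,j)$, all explanations other than write and hold are negligible;*

*(b) every draw from the register of $v$ by a non-negligible explanation is a test of $v$ or the own draw of a type $(v,j)$.*

*Proof.* On $\Omega$ we have $1/Q\le\theta\le1$. Call $w$ *good* if $\alpha_w\ge e^{-\eta}$, and *on* if $M_w\ge Q^{-5h(w)-4}$. If all of $P_c$ is good, then $M_c\ge1/Q$. The root is not on.

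We first find a vertex $v$ that is not good and satisfies three conditions:

1. All of $P_v\setminus\{v\}$ is good.
2. No proper ancestor of $v$ is on.
3. Either $v$ is on, or all of $P_{v-1}$ is good.

Let $a<N$ be the largest vertex that is on, or $a=0$ if there is none. Suppose that $P_a$ contains a vertex that is not good, and let $v$ be the smallest one. Condition 1 follows from (11). The proper ancestors of $v$ exceed $a$, which gives condition 2. By (11), $M_v\ge M_a$ and $h(v)\ge h(a)$, so $v$ is on.

If instead all of $P_a$ is good, take $v=a+1$. Conditions 2 and 3 are immediate, and condition 1 holds because $P_v\setminus\{v\}\subseteq P_a$. If $v$ were good, it would be on, contrary to the choice of $a$.

*(a)* By condition 2, each release has weight below $1/Q$, so it is negligible beside idle. By condition 3, hold or write has weight at least $Q$, so idle is negligible too.

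*(b)* Let $w\ne v$ share the register of $v$. Consider an explanation of index $c$, in a sentence of type $(g,j)$, that makes a draw for $w$. Either $w\in P_c$, or the explanation is a write with $g=w$ and $c=w-1$. In both cases $w-1\le c<\mathrm{par}(w)$, and $g$ lies in the subtree of $\mathrm{par}(w)$. By (11), the coefficient is at most $Q^{5h(w)+6}$.

Let $b_w$ and $b_v$ be the children of the lowest common ancestor of $w$ and $v$ whose subtrees contain $w$ and $v$ respectively. The vertices $w$ and $v$ have the same height and side, so they are not siblings. Hence $b_w$ and $b_v$ are proper ancestors of them, of a common height $h^*>h(w)$. The coefficient is therefore at most $Q^{5h^*+1}$.

Suppose $w<v$. Then $b_w\in P_v\setminus\{v\}$, so $M_{b_w}\ge1/Q$ by condition 1 and (11). Since $g$ lies in the subtree of $b_w$, the sentence has a release or a hold of index $b_w$. Its weight is at least $Q^{5h^*+2}$. The explanation under consideration is thus negligible.

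Suppose $w>v$. Then $b_v\le w-1\le c<\mathrm{par}(b_v)$, so $b_v\in P_c$. By (11) and condition 2, $M_c\le M_{b_v}<Q^{-5h^*-4}$. The weight is below $Q^{-3}$, so the explanation is negligible beside idle. ∎

**Lemma 3.** *If $\lambda\in\Omega$ and $\alpha_N<4/5$, then $\mathrm{Gap}(\lambda)\ge4\varepsilon$.*

*Proof.* Fix any $\phi$. Put $\mathrm{Loc}=F(\lambda)-\mathcal L(\lambda,\phi)$ and $\mathrm{Glob}=\mathrm{KL}(\lambda\|\hat\lambda(\phi))$. Let $X$ be the number of sentences that use a negligible explanation, and put $\mathrm{Neg}=\mathbb E_\phi X$.

In version B, each such sentence loses at least $\log Q\ge1$, so $\mathrm{Neg}\le\mathrm{Loc}$. In version A, $\mathrm{Loc}$ is the divergence of $\phi$ from the optimal law $\phi^*$. Under $\phi^*$, each sentence independently uses a negligible explanation with probability at most $(H+3)/Q$. The Donsker–Varadhan inequality gives
$$\mathrm{Neg}\le\mathrm{Loc}+\log\mathbb E_{\phi^*}e^X\le\mathrm{Loc}+\frac{n\ell}{\ell_0}\cdot\frac{2(H+3)}Q.$$
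In both versions, therefore, $\ell_0\,\mathrm{Neg}\le\ell_0\,\mathrm{Loc}+1$.

Take $v$ from Lemma 2, and obtain $\lambda'$ from $\lambda$ by changing only the register of $v$. Set the coordinates $[v,j]$ to $\zeta+n\ell/d$ and the others to $\zeta$. The bounds on $\psi$ and $\psi'$ give $x_{[v,j]}(\lambda')\ge x^*-3d/(n\ell)$ in both versions. Lemma 1, applied to this register, shows that $x(\lambda')\ge-\Lambda$ there and that the prior term in (3) grows by at most $4d\Lambda$.

We now bound $\mathcal L(\lambda',\phi)-\mathcal L(\lambda,\phi)$ draw by draw. Replacing each $x_{[v,j]}(\lambda')$ by $x^*$ costs at most $3d$ in total. After this replacement, Lemma 2(b) leaves three kinds of draw from the register.

- Draws by negligible explanations contribute at least $-\Lambda\ell_0\,\mathrm{Neg}$.
- Other tests of $v$ contribute a non-negative amount. In version A this is because $x\le0=x^*$. In version B each contributes $-\log\alpha_v$.
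- Other own draws contribute at least $\omega d\eta-\Lambda\,\mathrm{Neg}$, by Lemma 2(a) and (12).

Consequently,
$$\mathrm{Glob}\ge\omega d\eta-2\Lambda\ell_0\,\mathrm{Neg}-3d-4d\Lambda\ge d(\omega\eta-8\Lambda)-2\Lambda\ell_0\,\mathrm{Loc}.$$
By (13), $\mathrm{Loc}+\mathrm{Glob}\ge d\omega\eta/(4\Lambda\ell_0)$. Using (13) again,
$$\mathrm{Gap}(\lambda)\ge\frac{\eta}{48\,\mathsf L^2\ell_0^2N}\gtrsim\frac1{\mathsf L^{10}N}\ge\frac\varepsilon{c_1}.$$
This is at least $4\varepsilon$ when $c_1$ is small. ∎

**Lemma 4.** *Put $q=\lceil n/(32u)\rceil$. For any algorithm, the output at time $(N-1)t^*(q)/2$ has $\alpha_N<4/5$ with probability at least $3/4$.*

*Proof.* Divide this time into $N-1$ consecutive half-open windows of length $t^*(q)/2$. Define an *ideal run*, in which an E-step started in window $i$ also discards every explanation of index $c\ge i$. Call such an E-step *premature* if its input has $\alpha_w\ge4/5$ for some $w\ge i$.

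If an E-step is not premature, the discarded explanations are faint, because $c\in P_c$. Its answer is then the true one. Hence the real and ideal runs coincide if the ideal run has no premature E-step. We work with the ideal run.

Let $\mathcal G_i$ be generated by the algorithm's randomness and by the keys and bundle positions of the vertices below $i$. In window $i$, a sentence of a vertex above $i$ has only the idle explanation, and so acts as a null sentence. A sentence of type $(i,j)$ has only idle and write. An answer is thus determined by its input, by $\mathcal G_i$, and by the bundles of types $(i,j)$ in the queried data point together with their bits $\kappa_i(j)$. We may suppose that the answer reveals these bundles and bits. All E-steps started before window $i$, and their answers, are $\mathcal G_i$-measurable.

Fix a window $i$ and a core $\mathsf c$. List, by starting time, the E-steps that start in this window and whose answers can reach $\mathsf c$ by its end. By the definition of $t^*(q)$, the list has at most $q-1$ entries. By the triangle inequality, it contains every E-step of this window that can influence one of its entries. So the existence and the input of each entry are determined by $\mathcal G_i$ and the earlier answers in the list. Append the E-step, if any, that $\mathsf c$ starts but does not finish in the window. The extended list contains every E-step that $\mathsf c$ starts in the window.

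Whichever data points have been inspected, the undiscovered bundles of vertex $i$ are independent and uniform on the others. The number of bundles found in $q-1$ inspections is therefore dominated by a binomial variable with mean $ud(q-1)/n\le d/32$. It reaches $d/4$ with probability at most $2^{-d/4}$.

Now consider an entry before which at most $d/4$ bits have been revealed, and fix $w\ge i$. Given $\mathcal G_i$ and the earlier answers, the input is fixed and the unrevealed bits of $\kappa_w$ are independent and uniform.

- In version A, $\alpha_w$ is an average of $d$ independent terms in $[0,1]$, with mean at most $5/8$. Hoeffding's inequality gives $\Pr(\alpha_w\ge4/5)\le e^{-d/17}$.
- In version B, $\mathbb E\,\alpha_w^d\le2^{-3d/4}d^d\prod_j(\theta_{j,0}+\theta_{j,1})\le2^{-3d/4}$, where $\theta$ refers to the register of $w$. Markov's inequality gives the same bound.

The output is $\mathcal G_N$-measurable, so this bound also applies to its value of $\alpha_N$. A union bound over windows, cores, entries and vertices gives a total failure probability of at most
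$$3|\mathcal C|N^2q\,e^{-d/17}\le3e^{3\mathsf L-d/17}\le1/4.\qquad∎$$

**Conclusion of the proof.** With probability at least $1/2$, the bundles fit and the output has $\mathrm{Gap}\ge4\varepsilon$. So some valid instance has $\mathbb E\,\mathrm{Gap}\ge2\varepsilon$, and
$$\mathrm{Time}(\varepsilon)\ge(N-1)\,t^*(q)/2.$$
We have $N\gtrsim1/(\mathsf L^{10}\varepsilon)$ and $Nd\gtrsim\min\{D/(\mathsf L^{11}\varepsilon),\,n\ell/\mathsf L^7\}$. Hence $q\ge\min\{n,Nd\}/64\gtrsim m/\mathsf L^{11}$. By (10), $t^*(q)\gtrsim t^*(m)/\mathsf L^{11}$. This proves the lower bound in (6). Version B has at most $2(H+1)=O(\log(1/\varepsilon))$ blocks. ∎

### 5.4 Proof of Corollary 1

For one core of unit speed, $t^*(m)=m$. For the two-level cluster, a core reaches only its own node when $t<T_c$, and reaches all nodes otherwise. Hence
$$t^*(m)=\min\big\{T_u\lceil m/p\rceil,\ \max\{T_c,\ T_u\lceil m/(pW)\rceil\}\big\}.$$
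Substitute these values in (6). ∎

### 5.5 Proof of Theorem 2

Let $\phi^t=(\phi_i(r_t))_{i\le n}$, $\bar y_t=\hat\lambda(\phi^t)$ and $\xi_t=y_t-\bar y_t$. Given the past and $r_t$, the noise $\xi_t$ has mean zero. It satisfies $|\xi_{t,j}|\le n\ell$, and its $j$th coordinate has conditional variance at most $n\ell\,\bar y_{t,j}$.

Put $\nu=\rho n\ell$, $\bar\lambda_0=\lambda_0$ and $\bar\lambda_{t+1}=\gamma\bar\lambda_t+\rho\bar y_t$. We often use $\log(1/\gamma)\le2\rho$ and $\Lambda\le\rho T$.

**Step 1: delays act as inexact E-steps.** Each coordinate of $r_t$ results from applying a list of updates $z\mapsto\gamma z+\rho y_{s,j}$ to $\lambda_{0,j}$. The list contains all $s<t-\tau$ and no $s\ge t$. If $s'>s+\tau$, then $s'$ has read $s$ and so comes after it in every list.

The number of entries after $s$ is therefore between $t-1-s-2\tau$ and $t-1-s+\tau$. Comparing weights with (5) gives
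$$\gamma^{2\tau}\lambda_{t-\tau}\le r_t\le\gamma^{-2\tau}\lambda_t. \tag{14}$$
The same holds with $\zeta$ subtracted from each vector, so $r_t\in\Omega$. Since $\lambda_t$ also lies between the bounds in (14), we have $\|r_t-\lambda_t\|_1\lesssim\rho\tau(n\ell+D)$.

By (14) and Lemma 1(a), $x(r_t)\le x(\lambda_t)+\Delta_t$ and $x(\lambda_{t-\tau})\le x(r_t)+\Delta_t$, where
$$\Delta_t=\Lambda\Big(6\rho\tau+\sum_{k\le K}\log\frac{|\lambda_t|_k}{\gamma^\tau|\lambda_{t-\tau}|_k}\Big).$$
Each logarithm here is non-negative. Telescoping gives $\frac1T\sum_{t<T}\Delta_t\le9\Lambda K\rho\tau$.

Put $\Delta'_t=n\ell\Delta_t+2D\Lambda$. Counts are non-negative, so Lemma 1(c) gives, for every $\phi$,
$$\mathcal L(r_t,\phi)\le\mathcal L(\lambda_t,\phi)+\Delta'_t,\qquad \mathcal L(\lambda_{t-\tau},\phi)\le\mathcal L(r_t,\phi)+\Delta'_t. \tag{15}$$
Let $\mathrm{err}_t=F(\lambda_t)-\mathcal L(\lambda_t,\phi^t)\ge0$. By (15),
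$$\mathrm{err}_t\le F(\lambda_t)-F(\lambda_{t-\tau})+2\Delta'_t+n\delta.$$
Telescoping with Lemma 1(d), we obtain
$$R:=\frac{3n\ell\Lambda}{\rho T}+\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\lesssim n\ell\Lambda\mathcal E. \tag{16}$$

**Step 2: an inequality on windows.** For $1\le b\le T$ and a length $M$, let $a=\max\{b-M,0\}$ and $w_s=\rho\gamma^{b-1-s}$. Sums over $s$ run over $a\le s<b$. Define
$$e_M(b)=\sum_sw_s\xi_s,\qquad O_M(b)=\mathbb E\langle e_M(b),x(\lambda_b)\rangle,\qquad U_M=\sum_{b=1}^T\max\{O_M(b),0\},$$
$$\mathrm{Loc}_M(b)=\sum_sw_s\big[F(\lambda_b)-\mathcal L(\lambda_b,\phi^s)\big]\ge0.$$

Let $g_\mu(\lambda)=\langle\mu-\zeta,x(\lambda)\rangle-\mathrm{KL}(\lambda\|\zeta)$. It is affine in $\mu$, and $g_\mu(\lambda)=g_\mu(\mu)-\mathrm{KL}(\lambda\|\mu)$. Thus
$$g_{\lambda_{s+1}}(\lambda_{s+1})\ge\gamma g_{\lambda_s}(\lambda_s)+\rho g_{y_s}(\lambda_s).$$
Iterate this from $a$ to $b$, and compare with the identity $g_{\lambda_b}(\lambda_b)=\gamma^{b-a}g_{\lambda_a}(\lambda_b)+\sum_sw_sg_{y_s}(\lambda_b)$. The result is
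$$\gamma^{b-a}\,\mathrm{KL}(\lambda_b\|\lambda_a)\le\sum_sw_s\big[g_{y_s}(\lambda_b)-g_{y_s}(\lambda_s)\big].$$
The bracket equals $\mathcal L(\lambda_b,\phi^s)-\mathcal L(\lambda_s,\phi^s)+\langle\xi_s,x(\lambda_b)-x(\lambda_s)\rangle$, and $\mathbb E\langle\xi_s,x(\lambda_s)\rangle=0$. Hence
$$\mathbb E\big[\gamma^M\mathrm{KL}(\lambda_b\|\lambda_a)+\mathrm{Loc}_M(b)\big]\le O_M(b)+\sum_sw_s\,\mathbb E\big[F(\lambda_b)-F(\lambda_s)+\mathrm{err}_s\big].$$
Sum over $b$. For each fixed lag $b-s\le M$, the differences of $F$ telescope to at most $3Mn\ell\Lambda$. The weights sum to at most $\min\{1,\rho M\}$. Therefore
$$\sum_{b=1}^T\mathbb E\big[\gamma^M\mathrm{KL}(\lambda_b\|\lambda_a)+\mathrm{Loc}_M(b)\big]\le U_M+\rho MTR. \tag{17}$$

**Step 3: three estimates.** First, neither $\log\lambda_{t,j}$ nor $\log|\lambda_t|_k$ can fall by more than $2\rho$ in a step. Each therefore has total variation at most $\Lambda+4\rho T$. By Lemma 1(a),
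$$\sum_{t<T}|x_j(\lambda_{t+1})-x_j(\lambda_t)|\le10\Lambda\rho T. \tag{18}$$

Second, fix $b$ and $j$. Put $Y_s=\sum_{s'=a}^sw_{s'}\xi_{s',j}$ and $G_s=\gamma^{b-1-s}\bar\lambda_{s+1,j}$. The sequence $G_s$ is non-decreasing, and $G_s$ is known before $i_s$ is drawn. The variance bound gives
$$\mathbb E\frac{Y_s^2}{G_s}\le\mathbb E\frac{Y_{s-1}^2}{G_{s-1}}+\nu\,\mathbb E\frac{\rho\bar y_{s,j}}{\bar\lambda_{s+1,j}}.$$
The last ratio is at most $\log(\bar\lambda_{s+1,j}/(\gamma\bar\lambda_{s,j}))$, whose sum over $s<T$ is at most $3\rho T$. Each $s$ lies in at most $M$ windows, so
$$\sum_{b=1}^T\mathbb E\sum_j\frac{e_M(b)_j^2}{\bar\lambda_{b,j}}\le3\nu D\rho MT. \tag{19}$$

Third, fix $t$ and $j$. For $s<t$, let $X_s=\rho\gamma^{t-1-s}(y_{s,j}-\zeta)/\nu\in[0,1]$, with conditional mean $\bar X_s$. The conditional expectation of $e^{-X_s}$ is at most $e^{-\bar X_s/2}$. Hence $\mathbb E\exp\sum_{s<t}(\bar X_s/2-X_s)\le1$, and this exponent is at least $(\bar\lambda_{t,j}/2-\lambda_{t,j})/\nu$.

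Let $Z$ be the largest positive part of the latter quantity over $t\le T$ and all $j$. Then $\mathbb Ee^Z\le1+TD$, so
$$\bar\lambda_t\le2\lambda_t+2\nu Z,\qquad \mathbb EZ\le\log(1+TD). \tag{20}$$

**Step 4: doubling the window.** Put
$$V_M=\frac{U_M}{\rho MT}+R+2\Lambda\nu D\log(1+TD).$$
Since $O_1(b)=\mathbb E\langle\rho\xi_{b-1},x(\lambda_b)-x(\lambda_{b-1})\rangle$, (18) gives $U_1\le10\Lambda\nu D\rho T$.

For $b\le M$ we have $O_{2M}(b)=O_M(b)$. For $b>M$, put $z_b=x(\lambda_b)-x(\lambda_{b-M})$. Then
$$O_{2M}(b)=O_M(b)+\gamma^MO_M(b-M)+\gamma^M\mathbb E\langle e_M(b-M),z_b\rangle.$$
By (18) and $|z_{b,j}|\le\Lambda$, we always have $\sum_{b,j}z_{b,j}^2\le10\Lambda^2D\rho MT$. Combining this with (20), Lemma 1(b) and (17),
$$\sum_{b>M}\gamma^M\,\mathbb E\sum_j\bar\lambda_{b-M,j}\,z_{b,j}^2\le16\Lambda\rho MTV_M.$$
The Cauchy–Schwarz inequality and (19) now give $U_{2M}\le2U_M+\rho MT\sqrt{48\Lambda\nu DV_M}$. It follows that $\sqrt{V_{2M}}\le\sqrt{V_M}+\sqrt{3\Lambda\nu D}$. So, for $M$ a power of two,
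$$V_M\le2V_1+6\Lambda\nu D(\log_2M)^2. \tag{21}$$

**Step 5: choosing $\phi$.** Let $M$ be the least power of two with $\rho M\ge\log(1/\rho)$. Then $\gamma^M\le\rho$ and $\rho M\le2\log T$. By (16) and (21), $V_M\lesssim n\ell\Lambda\mathcal E\log^2(TD)$.

Fix $t$ with $M\le t<T$. Independently for each data point $i$, choose $s\in[t-M,t)$ with probability proportional to $\gamma^{t-1-s}$, and set $\phi_i=\phi_i^s$. Let $\mu=\hat\lambda(\phi)$, and let $\bar\mu$ be its mean over these choices.

Since $\mu$ maximises $\mathcal L(\cdot,\phi)$, we have $\mathcal L(r_t,\phi)\ge\mathcal L(\lambda_t,\phi)-\mathrm{KL}(r_t\|\mu)$. Together with (15) and Lemma 1(b), this gives
$$n\ell\,\mathrm{Gap}(r_t)\le\Delta'_t+\big[F(\lambda_t)-\mathcal L(\lambda_t,\phi)\big]+16\Lambda\,\mathrm{Hel}(r_t,\mu).$$
The bracket has mean $\mathrm{Loc}_M(t)/(1-\gamma^M)$ over the choices. By (17), its expectation averages over $t$ to at most $2\rho MV_M$.

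For the last term, apply the triangle inequality for $\sqrt{\mathrm{Hel}}$ along
$$r_t,\quad\lambda_t,\quad\bar\lambda_t+e_M(t),\quad\bar\lambda_t,\quad\bar\mu,\quad\mu.$$
The five consecutive values of $\mathrm{Hel}$ are bounded as follows.

- The first is $O(\rho\tau(n\ell+D))$, by Step 1.
- The second and fourth are each at most $2\gamma^Mn\ell\le2\nu$, by their $\ell_1$ distances.
- The third has expectation at most $3\nu D\rho M$ on average over $t$, by (19).
- The fifth has expectation at most $\ell D$, because $\mathrm{Var}\,\mu_j\le\ell\bar\mu_j$.

Finally, the indices $t<M$ contribute at most $3\Lambda M/T$ to the average gap, by Lemma 1(d). Adding these bounds proves (8). ∎
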